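# Gaussian Moments Cannot Hide a Constant Number of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** No superpolynomial statistical query (SQ) lower bound is known for learning an intersection of two halfspaces. Diakonikolas, Ma, Ren and Tzamos showed that a hard instance with a margin cannot be factorizable. This leaves open the standard non-factorizable construction: match many moments of a Gaussian, then pass to monomial features of growing degree. That construction gives quasi-polynomial lower bounds for one halfspace with Massart noise. We prove that it cannot do so for any constant number of noiseless halfspaces.

For any polynomials of total degree $k$, in any number of variables, we find one sign pattern that has positive probability under every distribution matching $\tilde O(k)$ Gaussian moments. The bound is optimal up to logarithmic factors and needs no margin. For constantly many halfspaces over $d$ monomial features, it gives a distinguisher running in time $d^{O((\log\log d)^4)}$, and in polynomial time if the hidden subspace has constant dimension. A similar barrier holds for arbitrary example distributions when the weights are polynomials in a Gaussian secret. For exactly Gaussian inputs we obtain a polynomial-time weak learner. The proof combines a nodal-domain argument, Jensen's formula and the finite propagation speed of the wave equation.

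## 1 Introduction

An intersection of two halfspaces in $\mathbb R^d$ with margin $\gamma$ can be learned in time $d^{O(\log(1/\gamma))}$ [KS08]. Whether polynomial time suffices has been open since [KS04]. Lower bounds are known for restricted hypotheses [KS11], fixed feature maps [BMT19, BJ26] and correlational queries [DMRT25]. An SQ lower bound, explicitly asked for in [BMT19], is not known for any constant number of halfspaces.

Diakonikolas, Ma, Ren and Tzamos [DMRT25] gave a polynomial-time algorithm for two margin halfspaces when the relevant plane is independent of its complement. Their key step uses one-sided polynomials to show that the two classes cannot both have the first three moments of one Gaussian. They conclude that an SQ lower bound needs a non-factorizable construction.

There is an obvious candidate. Start with labeled points in $\mathbb R^n$ that look like Gaussian points with independent labels. Replace each point by its monomials of degree at most $\ell$, and let $\ell$ grow. The resulting coordinates are strongly dependent. This method proves hardness for Massart halfspaces [DK22, NT22] and agnostic halfspaces [Tie23], and, with quadratic features, for a growing number of noiseless halfspaces [Tie24]. This paper bounds what it can achieve for constantly many.

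**Definition 1.1 (Sign functions).** A function $f:\mathbb R^n\to\{\pm1\}$ is a *$(K,k)$-sign function* if
$$f=g(\operatorname{sign}p_1,\dots,\operatorname{sign}p_K),$$
where $g:\{-1,0,1\}^K\to\{\pm1\}$ is arbitrary and the real polynomials $p_i$ satisfy $\sum_i\deg p_i\le k$. It has *dimension $r$* if the $p_i$ depend only on the projection onto an $r$-dimensional subspace. A distribution $D$ on $\mathbb R^n\times\{\pm1\}$ is *realizable* if $y=f(x)$ almost surely for some such $f$.

We write $\mathcal N$ for the standard Gaussian and $D_X$ for the marginal of $D$ on $\mathbb R^n$.

**Discussion.** Let $1\le\ell\le n$ and $d=\binom{n+\ell}{\ell}$. A function of $K$ halfspaces over the $d$ monomials of degree at most $\ell$ is a $(K,K\ell)$-sign function. Matching $t$ Gaussian moments in both classes gives SQ hardness roughly $d^{\Omega(t/\ell)}$ [DKS17]. The question is therefore how large $t/\ell$ can be.

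With noise, $t$ can be nearly quadratic in $\ell$. Uniform approximation results cannot exclude this, since approximating one degree-$\ell$ polynomial threshold function (PTF) to a small constant error can require degree $\Omega(\ell^2)$ [DKPZ21]. We show that without noise, $t$ is at most nearly linear.

**Our Contribution and Technical Overview.** We begin with the case where the marginal is exactly Gaussian.

**Theorem 1.2 (Gaussian marginals).** Suppose that $D_X=\mathcal N$ and that $D$ is realizable by a $(K,k)$-sign function. In time $\operatorname{poly}\big(\binom{n+2k}{2k},2^k\big)$ one can find, with probability at least $2/3$, a hypothesis with error at most $1/2-2^{-O(k)}$.

For $K$ halfspaces over monomial features, the time is $d^{O(K)}$ and the advantage is $d^{-O(K)}$, for every $\ell$. The surface-area method [KOS08, Kan11a] takes time $d^{O(K^2\ell)}$, which is quasi-polynomial when $\ell$ is large.

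Hard instances usually have marginals that only resemble a Gaussian, and these are the main difficulty. For a large absolute constant $C$, put
$$
m=\begin{cases}\lceil Ck\log^4(2k)\log^2(2K)\rceil&\text{in general},\\ \lceil Cr^2k\rceil&\text{for functions of dimension }r,\end{cases}
\qquad T=3^m\binom{n+m}{m}.\tag{1}
$$
Every statement below holds with either choice, for the corresponding class of functions.

**Theorem 1.3 (Main Result).** The following hold for $(K,k)$-sign functions.

1. Let $0<\beta\le1/2$. There is a non-adaptive SQ test whose running time and inverse tolerance are $\operatorname{poly}(T/\beta)$. It rejects every realizable distribution. It accepts whenever $x\sim\mathcal N$, the label is independent of $x$, and each label has probability at least $\beta$.
2. Suppose that $D$ is realizable and that $D_X$ matches the moments of $\mathcal N$ up to degree $2m$. In time $\operatorname{poly}(T)$ one can find, with probability at least $2/3$, a hypothesis with error at most $1/2-2^{-O(m)}$.

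For monomial features, $\binom{n+m}{m}\le d^{\lceil m/\ell\rceil}$ and $2^\ell\le d$. Hence, for constant $K$,
$$T=d^{O((\log\log d)^4)},\qquad\text{and}\qquad T=d^{O(1)}\ \text{ if $r$ is constant}.$$
The second bound covers every construction with a hidden subspace $V$ of constant dimension. Indeed, if $(x_V,y)$ is independent of $x_{V^\perp}$, fixing a typical value of $x_{V^\perp}$ gives a realizing function that depends only on $V$. Since the test is efficient, it also limits cryptographic reductions with a Gaussian null distribution.

One might try to escape by changing the distribution of the examples. This does not help if the secret remains Gaussian.

**Theorem 1.4 (Arbitrary examples, Gaussian secret).** Let $(D_w)_{w\in\mathbb R^n}$ be a measurable family of distributions on $\mathcal X\times\{\pm1\}$, where $\mathcal X$ is a standard Borel space. Suppose that $y=f(x,w)$ under $D_w$, where $f$ is measurable and each $f(x,\cdot)$ is a $(K,k)$-sign function. Suppose also that every fixed predictor has error at least $\epsilon$ on average over $w\sim\mathcal N$. Then there is a query $\phi$ with values in $[-1,1]$ such that, for every reference distribution $D_0$,
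$$\Pr_{w\sim\mathcal N}\Big[\big|\mathbf E_{D_w}\phi-\mathbf E_{D_0}\phi\big|\ge\frac{\epsilon}{4T}\Big]\ge\frac{\epsilon^2}{32T^2}.$$

The usual SQ argument shows that every query fails to distinguish almost every $D_w$ from $D_0$. Under a Gaussian prior, that argument therefore cannot give a bound beyond $\operatorname{poly}(T/\epsilon)$.

The theorem applies with $k=K\ell$ to any $K$ halfspaces whose weights are degree-$\ell$ polynomials in $w$. It also covers weights that are polynomials in the unit vector $w/|w|$. Write $|w|^\ell p(w/|w|)=a(w)+|w|b(w)$ with $a,b$ polynomials. Its sign is determined by the signs of $a$, $b$ and $a^2-|w|^2b^2$, so the general bound applies with parameters $(3K,4K\ell)$.

Theorems 1.3 and 1.4 rest on the following structural result.

**Theorem 1.5 (Informal statement of Theorem 2.1).** Some polynomial of degree at most $m$ has positive Gaussian mean and is positive only inside one sign cell of $p_1,\dots,p_K$.

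The degree is nearly optimal. For $x\sim\mathcal N$ and $y=\operatorname{sign}(x_1\cdots x_k)$, both classes match $k-1$ Gaussian moments.

The main idea is to work where the product $P=\prod_ip_i$ is large, that is, under the measure proportional to $P^2\mathcal N$. Changing the sign of $P$ on some sign cells does not change the length of its gradient. This observation alone gives Theorem 1.2.

A moment-matching distribution may have finite support, so the general case needs a pointwise certificate. We use
$$Q=q^2\Big(1-\sum_i(p_i/\lambda_i-1)^{2s}\Big),$$
which is positive only where each $p_i$ has the sign of $\lambda_i$. The polynomial $q$ must concentrate where $p_i\approx\lambda_i$ for all $i$.

Jensen's formula shows that stability of $P$ passes to all its factors. This gives a function of small energy supported in such a region. Its Hermite truncation need not concentrate well enough, because the $p_i$ may be exponentially larger elsewhere. We instead average the function under the wave equation, which limits how far its mass can travel.

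**Algorithm 1: Moment test (sketch).**

1. Discard examples whose Hermite features of degree at most $m$ are very large.
2. Estimate the mass and the mean Hermite features of each class.
3. Accept if both classes have noticeable mass and nearly Gaussian moments. Otherwise, reject.

These results do not settle the distribution-free problem. They concern testing and weak learning, and for unbounded hidden dimension they leave a factor $(\log\log d)^4$ in the exponent.

### 1.1 Related Work

**Learning Intersections of Halfspaces.** Alman, Patel and Servedio [APS26] learn any function of constantly many halfspaces, without distributional assumptions, in time $2^{\tilde O(\sqrt d)}$. Patel and Vempala [PV26] study polyhedra with a margin, and [DKMRT26] studies intersections of degree-2 PTFs. Tiegel [Tie24] proves an SQ lower bound of $d^{\Omega(K)}$ for intersections of $K$ halfspaces.

**Moment Matching and One-Sided Polynomials.** The closest earlier result is the structural theorem of [DMRT25], whose duality argument we use. It concerns two linear forms with a margin, and its certificates are explicit polynomials in the plane. Kane [Kan11b] and Slot, Tiegel and Wiedmer [STW24] show that enough Gaussian moments approximately determine the acceptance probability of a PTF. Their bounds are at least exponential in the degree. We ask only that one cell have positive probability, and this permits a nearly linear bound.

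**Analytic Tools.** Restricting a function to its nodal domains comes from Courant's theorem. Functions of small energy are used to study designs and codes in [Yud97, FT05, NS09]. Comparing a polynomial with its derivatives at a random point is central to [Kan11c, KM22]; we make this comparison under $P^2\mathcal N$. Lemma 2.5 uses the IMS localization formula [CFKS87]. Section 3 uses the wave-equation method of [CGT82] and the classical products of sinc functions [Ing34].

**Organization.** Section 2 states the structural result and constructs a function of small energy in one sign cell. Section 3 turns it into a polynomial certificate. Section 4 proves Theorems 1.2–1.4. The appendices contain notation and two standard analytic facts.

## 2 Structural Result for Sign Functions

In Sections 2 and 3, unmarked expectations are Gaussian, $\|\cdot\|$ is the $L^2(\mathcal N)$ norm, and $|\cdot|$ is the Euclidean or Frobenius norm. We discard constant polynomials, so $1\le K\le k$; if none remain, Theorem 2.1 and Lemma 2.3 hold with a constant $Q$. Put $P=\prod_ip_i$. For $\sigma\in\{\pm1\}^K$, the *sign cell* $C_\sigma$ is $\{x:\sigma_ip_i(x)>0\text{ for all }i\}$.

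**Theorem 2.1 (One-sided polynomial).** There are a sign cell $C_\sigma$ and a nonzero polynomial $Q$ of degree at most $m$ such that
$$Q\le0\ \text{ outside }C_\sigma,\qquad \mathbf E|Q|\le2\,\mathbf EQ.$$

Let $H(x)$ be the vector of orthonormal Hermite polynomials of degrees $1,\dots,m$. Put $\eta=3^{-m}/2$. By the hypercontractive inequality (A2),
$$\mathbf EQ\ge\eta\|Q\|>0.\tag{2}$$

**Corollary 2.2.** Every $(K,k)$-sign function $f$ has a label $b$ with the following property. If $\nu$ is a probability distribution concentrated on $\{f=b\}$, with finite moments up to degree $m$, then $|\mathbf E_\nu H|\ge\eta$.

*Proof.* Let $-b$ be the value of $f$ on $C_\sigma$. Then $\mathbf E_\nu Q\le0$. Write $Q=\mathbf EQ+c\cdot H$, where $|c|\le\|Q\|$. Then $c\cdot\mathbf E_\nu H\le-\mathbf EQ$, and (2) gives the claim. ∎

**Changing Signs on Cells Preserves Energy.** For an exactly Gaussian marginal, degree $2k$ suffices.

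**Lemma 2.3.** For every $(K,k)$-sign function $f$, there is a nonzero polynomial $Q$ of degree at most $2k$ with
$$\mathbf E[fQ]\ge\frac{3^{-k}}{\sqrt{k+1}}\,\|Q\|.$$

*Proof.* Let $F=fP$. The function $f$ is constant on any segment containing no zero of $P$. If the segment from $x$ to $x'$ contains a zero $z$, then
$$|F(x)-F(x')|\le|P(x)-P(z)|+|P(z)-P(x')|.$$
Thus $F$ is locally Lipschitz, and $|\nabla F|=|\nabla P|$ almost everywhere. By (A1),
$$(k+1)\|F^{>k}\|^2\le\|\nabla F\|^2=\|\nabla P\|^2\le k\|P\|^2.$$
Since $\|F\|=\|P\|$, we get $\|F^{\le k}\|^2\ge\|P\|^2/(k+1)$.

Take $Q=PF^{\le k}$. Then $\mathbf E[fQ]=\|F^{\le k}\|^2$. Hölder's inequality and (A2) give $\|Q\|\le3^k\|P\|\,\|F^{\le k}\|$. ∎

**All Factors Are Stable Where the Product Is Large.** Let $\mu$ be the probability measure $P^2\mathcal N/\|P\|^2$. Put
$$\rho=\frac1{8\sqrt k},\qquad A=15\sqrt k\,(1+\ln k),\qquad \omega(t)=\Big(1+\frac{At}{k}\Big)^k.$$

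**Lemma 2.4.** There is a set $G$ with $\mu(G)\ge2/3$ such that every point $x$ of $U=\{x:\operatorname{dist}(x,G)<\rho\}$ satisfies $P(x)\ne0$ and:

1. $|p_i(x')/p_i(x)-1|\le\omega(|x'-x|)-1$ for every $i$ and every $x'\in\mathbb R^n$;
2. $\sum_i\big|\nabla\ln|p_i|(x)\big|^2\le A^2$.

*Proof.* Let $G$ be the set where $P\ne0$ and
$$\sum_{j\ge1}\frac{|\nabla^jP|^2}{(4k)^jP^2}\le1.$$
By (A1), the sum has $\mu$-expectation at most $\sum_{j\ge1}4^{-j}=1/3$. Hence $\mu(G)\ge2/3$. For $x_0\in G$ and $h\in\mathbb C^n$, Taylor's formula gives
$$|P(x_0+h)-P(x_0)|\le|P(x_0)|\big(e^{2\sqrt k|h|}-1\big).$$

Fix $x\in U$ and a real unit vector $u$. Choose $x_0\in G$ within distance $\rho$ of $x$. Then $|P(x)|\ge(2-e^{1/4})|P(x_0)|>0$. Since $e^{1/4}/(2-e^{1/4})<2$,
$$|P(x+zu)|\le2|P(x)|\,e^{2\sqrt k|z|}\qquad(z\in\mathbb C).$$

List the roots $z_1,z_2,\dots$ of $z\mapsto P(x+zu)$ by increasing modulus, with multiplicity. There are at most $k$ of them. Jensen's formula on the circle of radius $e^2|z_j|$ gives
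$$2j\le\ln2+2e^2\sqrt k\,|z_j|.$$
Thus $|z_j|\ge j/(15\sqrt k)$, and so $\sum_j1/|z_j|\le A$.

The roots split into multisets $Z_1,\dots,Z_K$, one for each factor, with
$$\frac{p_i(x+tu)}{p_i(x)}=\prod_{z\in Z_i}\Big(1-\frac tz\Big).$$
For $t\ge0$, this product differs from $1$ by at most $\prod_j(1+t/|z_j|)-1$. The AM–GM inequality bounds the latter by $\omega(t)-1$, proving item 1.

Differentiating at $t=0$ gives $\sum_i\big|u\cdot\nabla\ln|p_i|(x)\big|\le A$ for every unit vector $u$. Hence $\big|\sum_i\xi_i\nabla\ln|p_i|(x)\big|\le A$ for all signs $\xi_i$. Averaging the square over uniform signs proves item 2. ∎

**Some Cell Carries a Function of Small Energy.** We now confine all $K$ values at once.

**Lemma 2.5.** There are nonzero reals $\lambda_1,\dots,\lambda_K$, a closed set $S\subseteq U$, and a nonzero $F\in\mathcal H^1$ vanishing outside $S$, such that
$$e^{-1/10}\le p_i/\lambda_i\le e^{1/10}\ \text{ on }S,\qquad \|\nabla F\|\le C_0A\|F\|.$$
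Here $C_0\ge2$ is an absolute constant.

*Proof.* Let $\chi=(1-2\operatorname{dist}(\cdot,G)/\rho)_+$. It is $16\sqrt k$-Lipschitz, equals $1$ on $G$, and has closed support inside $U$. Consequently,
$$\|P\chi\|^2\ge\tfrac23\|P\|^2,\qquad \|\nabla(P\chi)\|\le17\sqrt k\,\|P\|\le2A\|P\|.$$

Fix a smooth function $\psi$ supported in $[-1/10,1/10]$ with $\int\psi^2=1$, and put $c_\psi=\int(\psi')^2$. For $\sigma\in\{\pm1\}^K$ and $v\in\mathbb R^K$, define
$$F_{\sigma,v}=P\,\chi\,\mathbf 1_{C_\sigma}\prod_{i=1}^K\psi(\ln|p_i|-v_i)$$
on $U$, and set it to zero elsewhere. Since $P$ has no zeros in $U$, this function is locally Lipschitz. By Lemma 2.4, it and its gradient have polynomial growth, so it belongs to $\mathcal H^1$.

Sum over $\sigma$ and integrate over $v$. All cross terms in the squared gradient vanish because $\int\psi\psi'=0$. Therefore
$$\sum_\sigma\int\|F_{\sigma,v}\|^2\,dv=\|P\chi\|^2\ge\tfrac23\|P\|^2,$$
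$$\sum_\sigma\int\|\nabla F_{\sigma,v}\|^2\,dv=\|\nabla(P\chi)\|^2+c_\psi\,\mathbf E\Big[P^2\chi^2\sum_i\big|\nabla\ln|p_i|\big|^2\Big]\le(4+c_\psi)A^2\|P\|^2.$$
Some nonzero $F=F_{\sigma,v}$ thus satisfies the energy bound. Take $\lambda_i=\sigma_ie^{v_i}$, and let $S$ be the closure of $\{F\ne0\}$. ∎

## 3 Localization with Low-Degree Polynomials

The next lemma replaces a function of small energy by a polynomial that decays rapidly away from its support. Its constants do not depend on $n$.

**Lemma 3.1.** Let $F\in\mathcal H^1$ be nonzero and vanish outside a closed set $S$. Suppose that $\|\nabla F\|\le a\|F\|$, where $a>0$. For an integer $N\ge2$, put $W(t)=(1+at/N)^N$. There is a nonzero polynomial $q$ of degree $O(a^2\log^2N)$ such that
$$\big\|W(\operatorname{dist}(\cdot,S))\,q\big\|\le2\|q\|.$$

We use two facts, both proved in Appendix B. The first concerns
$$F_t=\sum_{j\ge0}\cos(t\sqrt j)\,F^{=j},$$
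which solves the Gaussian wave equation with initial value $F$.

**Fact 3.2 (Finite speed).** The function $F_t$ vanishes almost everywhere on $\{x:\operatorname{dist}(x,S)>|t|\}$.

**Fact 3.3 (A band-limited kernel).** There is an even probability density $\kappa$ on $\mathbb R$ with $\int\kappa(t)W(|t|)\,dt\le5/4$ whose Fourier transform vanishes outside $[-B,B]$, where $B=192a(1+\ln N)$.

*Proof of Lemma 3.1.* Set
$$q=\int\kappa(t)F_t\,dt=\sum_j\hat\kappa(\sqrt j)\,F^{=j}.$$
This is a polynomial of degree at most $B^2$.

Since $|1-\cos z|\le|z|$, we have $\|F_t-F\|\le|t|\,\|\nabla F\|\le a|t|\,\|F\|$. Also $a|t|\le W(|t|)-1$. Hence $\|q-F\|\le\|F\|/4$, and $\|q\|\ge\frac34\|F\|$.

Finally, $\|F_t\|\le\|F\|$. Minkowski's inequality and Fact 3.2 give
$$\big\|W(\operatorname{dist}(\cdot,S))\,q\big\|\le\int\kappa(t)W(|t|)\|F_t\|\,dt\le\tfrac54\|F\|\le2\|q\|.\qquad∎$$

*Proof of Theorem 2.1.* It suffices to find polynomials $q\ne0$ and $R\ge0$, with $2\deg q+\deg R\le m$, such that
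$$\{R<1\}\text{ lies in one sign cell},\qquad \mathbf E[Rq^2]\le\tfrac19\|q\|^2.\tag{3}$$
Then $Q=q^2(1-R)$ is nonpositive outside that cell. It satisfies $\mathbf EQ\ge\frac89\|q\|^2$ and $\mathbf E|Q|\le\frac{10}9\|q\|^2$.

*The general bound.* Take $F$, $S$ and $\lambda_i$ from Lemma 2.5. Put
$$s=\lceil\log_3(6\sqrt K)\rceil,\qquad R=\sum_{i=1}^K(p_i/\lambda_i-1)^{2s}.$$
If $R<1$, then each $p_i$ has the sign of $\lambda_i$.

Let $x'$ be at distance $t$ from $S$. Applying Lemma 2.4 at a nearest point of $S$ gives
$$|p_i(x')/\lambda_i-1|\le e^{1/10}\omega(t)-1\le\omega(t)^2/3.$$
The last inequality holds because $e^{1/5}<4/3$. Thus
$$\sqrt{R(x')}\le\sqrt K\,3^{-s}\omega(t)^{2s}\le\tfrac16\,\omega(t)^{2s}.$$

Apply Lemma 3.1 with $a=C_0sA$ and $N=2sk$. Since $C_0\ge2$, we have $\omega^{2s}\le W$. Therefore $\|\sqrt R\,q\|\le\|q\|/3$, which proves (3). Using $K\le k$,
$$2\deg q+\deg R=O\big(s^2A^2\log^2(2sk)+sk\big)=O\big(k\log^4(2k)\log^2(2K)\big).$$

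*Functions of dimension $r$.* We may work in $\mathbb R^r$. By (A3), $\mathbf E_\mu|x|^2\le4k+2r$. Since $\mu(G)\ge2/3$, some $z\in G$ has $|z|^2\le8k+4r$. Put $R(x)=|x-z|^2/\rho^2$. The ball $\{R<1\}$ contains no zero of $P$, so it lies in one sign cell.

Let $\delta=\rho/(6\sqrt r)$. Since $\delta\le1$ and $\delta|z_j|\le1$, the one-dimensional Gaussian density varies by a bounded factor on $S_j=[z_j-\delta,z_j+\delta]$. The tent function $(\delta-|x_j-z_j|)_+$ therefore satisfies the hypothesis of Lemma 3.1 with $a=C_1/\delta$, for an absolute constant $C_1\ge1$.

Take $N=2$, and note that $|x_j-z_j|\le\delta\,W(\operatorname{dist}(x_j,S_j))$. We obtain a univariate polynomial $q_j$ of degree $O(rk)$ with $\|(x_j-z_j)q_j\|\le2\delta\|q_j\|$. The product $q=\prod_jq_j(x_j)$ has degree $O(r^2k)$. By independence of the coordinates,
$$\mathbf E[Rq^2]\le\frac{4r\delta^2}{\rho^2}\|q\|^2=\tfrac19\|q\|^2.\qquad∎$$

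## 4 Testing and Weak Learning with the Certificate

Put $M=\binom{n+m}{m}$, so that $\eta/M=1/(2T)$.

### 4.1 Gaussian Reference Distributions

*Proof of Theorem 1.3(1).* Let $E$ be the event $|H(x)|\le10\sqrt M/\eta$. For $b\in\{\pm1\}$, put
$$\pi_b=\Pr_D[E,\ y=b],\qquad v_b=\mathbf E_D\big[H(x)\mathbf 1_E\mathbf 1_{y=b}\big].$$
Using at most $2M$ queries of tolerance $\eta^2\beta/(200M)$, obtain estimates $\hat\pi_b$ and $\hat v_b$, each with error at most $\eta\beta/20$. Accept if, for both labels,
$$\hat\pi_b\ge\beta/2\qquad\text{and}\qquad|\hat v_b|\le\eta\hat\pi_b/2.$$
Whenever the first condition holds, both estimation errors are at most $\eta\hat\pi_b/10$.

Suppose that $x$ is Gaussian and the label is independent. Markov's inequality gives $\Pr[E^c]\le\eta^2/100$. By Bessel's inequality,
$$|\mathbf E[H\mathbf 1_E]|=|\mathbf E[H\mathbf 1_{E^c}]|\le\eta/10.$$
Hence $\pi_b\ge0.99\beta$ and $|v_b|\le\eta\pi_b/9$, so the test accepts.

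Now suppose that $D$ is realizable and that the first condition holds for both labels. Take $b$ from Corollary 2.2 and apply the corollary to the law of $x$ given $E$ and $y=b$. It gives $|v_b|\ge\eta\pi_b$. Thus $|\hat v_b|\ge0.8\eta\hat\pi_b$, and the test rejects. ∎

Both weak learners use the following standard conversion.

**Lemma 4.1.** Suppose that $D_X$ matches the Gaussian moments up to degree $2t$. Suppose also that $\mathbf E_D[yQ]\ge\alpha\|Q\|$ for a nonzero polynomial $Q$ of degree at most $t$. In time $\operatorname{poly}\big(\binom{n+t}{t},1/\alpha\big)$ one can find, with probability at least $2/3$, a hypothesis with error at most $1/2-\alpha^2/64$.

*Proof.* Let $\bar H$ list the orthonormal Hermite polynomials of degree at most $t$, including the constant. They are orthonormal under $D_X$. The vector $c=\mathbf E_D[y\bar H]$ satisfies $|c|\ge\alpha$. By Markov's inequality, $O\big(\binom{n+t}{t}/\alpha^2\big)$ examples give an estimate with $|\hat c-c|\le\alpha/4$, with probability at least $5/6$.

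The polynomial $h=\hat c\cdot\bar H/|\hat c|$ then has $\mathbf E_Dh^2=1$ and $\mathbf E_D[yh]\ge\alpha/2$. Put $B=4/\alpha$. Clipping $h$ to $[-B,B]$ changes it by at most $h^2/B$. For $\theta$ uniform in $[-B,B]$, the mean of $\operatorname{sign}(h-\theta)$ is the clipped value divided by $B$. Therefore
$$\mathbf E_\theta\mathbf E_D[y\operatorname{sign}(h-\theta)]\ge\frac{\alpha/2-1/B}{B}=\frac{\alpha^2}{16}.$$
Some threshold has error at most $1/2-\alpha^2/32$. Minimizing the empirical error over thresholds on $O(\alpha^{-4})$ fresh examples finishes the proof. ∎

*Proof of Theorems 1.2 and 1.3(2).* Theorem 1.2 follows from Lemmas 2.3 and 4.1. For Theorem 1.3(2), take $Q$ from Theorem 2.1, and let $y_0$ be the label on its cell. Then $y_0yQ\ge Q$ almost surely. Moment matching and (2) give $\mathbf E_D[y\,y_0Q]\ge\eta\|Q\|$. Apply Lemma 4.1. ∎

### 4.2 Gaussian Secrets

Here we apply the structural result to the posterior distribution of the secret.

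*Proof of Theorem 1.4.* Draw $w\sim\mathcal N$ and $(x,y)\sim D_w$. Put $v(x,y)=\mathbf E[H(w)\mid x,y]$. Almost surely, the posterior of $w$ has finite moments and is concentrated on $\{w:f(x,w)=y\}$.

Apply Corollary 2.2 to $f(x,\cdot)$. For almost every $x$, at most one label of positive conditional probability satisfies $|v(x,y)|<\eta$. Let $h(x)$ be this label when it exists, and $1$ otherwise. Almost surely, $y\ne h(x)$ implies $|v(x,y)|\ge\eta$. Since $h$ has average error at least $\epsilon$, we get $\mathbf E|v|\ge\epsilon\eta$.

Some coordinate $j$ therefore has $\mathbf E|v_j|\ge\theta$, where $\theta=\epsilon\eta/M=\epsilon/(2T)$. Put $\phi=\operatorname{sign}v_j$ and $\Delta(w)=\mathbf E_{D_w}\phi-\mathbf E_{D_0}\phi$. Since $\mathbf EH_j(w)=0$,
$$\mathbf E[H_j(w)\Delta(w)]=\mathbf E|v_j|\ge\theta.$$
Cauchy–Schwarz gives $\mathbf E\Delta^2\ge\theta^2$. As $|\Delta|\le2$, it follows that $\Pr[|\Delta|\ge\theta/2]\ge\theta^2/8$. ∎

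## 5 Conclusion

For noiseless functions of PTFs, the number of Gaussian moments that both classes can match is nearly linear in the total degree. Hidden-subspace constructions of constant dimension therefore cannot give superpolynomial hardness for constantly many halfspaces, whatever the degree of the monomial features. In unbounded dimension they cannot exceed $d^{O((\log\log d)^4)}$.

Three questions remain. We do not know whether the logarithmic factors in Theorem 2.1 are necessary. Our weak learners cannot be boosted directly, since reweighting changes the moments of the marginal. Finally, the proofs use the fact that a polynomial vanishes wherever its sign changes. They do not cover constructions in which both the examples and the secret are discrete, and these remain natural candidates for a lower bound.

## Appendix A: Preliminaries and Notation

A statistical query is a function of $(x,y)$ with values in $[-1,1]$. An oracle of tolerance $\tau$ returns its expectation to within $\tau$.

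We write $F^{=j}$ for the degree-$j$ Hermite part of $F$, and define $F^{\le j}$ and $F^{>j}$ accordingly. The operator $L=-\Delta+x\cdot\nabla$ acts on degree $j$ by multiplication by $j$. It satisfies $\mathbf E[u\,Lv]=\mathbf E[\nabla u\cdot\nabla v]$.

The Gaussian Sobolev space $\mathcal H^1$ is the completion of the polynomials under $(\|F\|^2+\|\nabla F\|^2)^{1/2}$. It contains every locally Lipschitz function whose value and gradient have polynomial growth. For $F\in\mathcal H^1$ and a polynomial $P$ of degree at most $k$,
$$\|\nabla F\|^2=\sum_jj\|F^{=j}\|^2,\qquad \mathbf E|\nabla^jP|^2\le k^j\|P\|^2.\tag{A1}$$
The second statement follows by iterating the first.

For a polynomial $Q$ of degree at most $t$, Gaussian hypercontractivity [Jan97] gives
$$\|Q\|_4\le3^{t/2}\|Q\|,\qquad \|Q\|\le3^t\,\mathbf E|Q|.\tag{A2}$$
The second inequality follows from the first and $\|Q\|^2\le(\mathbf E|Q|)^{2/3}\|Q\|_4^{4/3}$.

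Finally, $x_jP=\partial_jP+\partial_j^*P$, where $\|\partial_j^*P\|^2=\|\partial_jP\|^2+\|P\|^2$. On $\mathbb R^r$ this gives
$$\mathbf E[|x|^2P^2]\le(4k+2r)\|P\|^2.\tag{A3}$$

## Appendix B: Omitted Proofs from Section 3

*Proof of Fact 3.2.* Since $F_t$ is even in $t$, assume $t\ge0$. First let $F$ be any polynomial. Then $u=F_t$ satisfies $\ddot u=-Lu$ and $\dot u(0)=0$. For a bounded $b$-Lipschitz function $h$, put
$$\mathcal E(t)=\mathbf E\big[e^h(u^2+\dot u^2+|\nabla u|^2)\big].$$
Integration by parts gives
$$\mathcal E'(t)=2\,\mathbf E\big[e^h\dot u\,(u-\nabla h\cdot\nabla u)\big]\le(1+b)\mathcal E(t).$$
Thus $\mathcal E(t)\le e^{(1+b)t}\mathcal E(0)$. Because $h$ is bounded, this inequality extends to all $F\in\mathcal H^1$ by density.

Now let $F$ vanish outside $S$. Fix $t'>t$ and take $h=b\min(\operatorname{dist}(\cdot,S),t')$. Both $F$ and $\nabla F$ vanish where $h\ne0$, so
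$$\mathbf E\big[F_t^2\,\mathbf 1_{\operatorname{dist}(\cdot,S)\ge t'}\big]\le e^{t-b(t'-t)}\big(\|F\|^2+\|\nabla F\|^2\big).$$
Let $b\to\infty$, and then let $t'$ decrease to $t$. ∎

*Proof of Fact 3.3.* Define
$$\kappa_0(t)=\prod_{j=1}^N\Big(\frac{\sin(t/j)}{t/j}\Big)^2,\qquad J(t)=\prod_{j=1}^N\max\Big(1,\frac{|t|}j\Big)=\max_{0\le i\le N}\frac{|t|^i}{i!}.$$
The Fourier transform of $\kappa_0$ vanishes outside $[-2(1+\ln N),\,2(1+\ln N)]$. We have $\kappa_0\le J^{-2}$ and $J(t)\ge\max(1,t^2/2)$. Also,
$$\Big(1+\frac{|t|}{2N}\Big)^N\le\sum_{i=0}^N2^{-i}\frac{|t|^i}{i!}\le2J(t).$$
It follows that
$$\int\kappa_0(t)\Big(1+\frac{|t|}{2N}\Big)^Ndt\le2\int\frac{dt}{J(t)}\le8\sqrt2<12.$$
For $|t|\le1$ we have $\kappa_0(t)\ge1-\frac{t^2}3\sum_jj^{-2}$, so $\int\kappa_0>1$.

Let $Z$ have density proportional to $\kappa_0$, and let $\kappa$ be the density of $Z/(96a)$. Its Fourier transform has the required support. By convexity,
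$$W\Big(\frac{|Z|}{96a}\Big)-1\le\frac1{48}\Big[\Big(1+\frac{|Z|}{2N}\Big)^N-1\Big].$$
The expectation of the right side is at most $12/48=1/4$. ∎
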